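# The Cost of Weight Sharing in the State Dimension of Recursive Neural Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—Weight sharing makes a recursive neural network independent of the order of the children. Its cost is usually counted in hidden units. This paper asks what it costs in *state* units, when labels are real and the competitor is an ordinary recursive network that must be accurate for every ordering. For approximation in probability there is no cost. If an ordinary network with $n$ state units is exactly order independent on all trees, $2n+1$ units suffice, and the factor two is optimal. If it is only within $\varepsilon$ of an order independent function, however small $\varepsilon$ is, no bound in terms of $n$ exists. Five ordinary state units may reach error $\varepsilon$, while a symmetric transition function needs $2^h$ units to do better than a constant on trees of height $h+1$. Moreover, one fixed ordinary network solves an order independent classification problem that no network with shared weights solves, whatever its size.**

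***Index Terms*—Borsuk–Ulam theorem, permutation invariance, recursive neural networks, state dimension, weight sharing.**

## I. Introduction

A recursive neural network [1] summarizes the part of a graph below each node in a vector of fixed dimension, called the state. The state is computed from the label of the node and the ordered list of the states of its children. Since this order is often meaningless, Bianchini, Gori, and Scarselli [2] proposed a weight sharing that makes the transition function symmetric in the children. They proved that every continuous symmetric transition function can be approximated in this way. Their construction multiplies the hidden units by the factorial of the outdegree and leaves the state dimension unchanged.

However, an application only requires the *output* to be independent of the order, whereas weight sharing imposes this on every *state*. An ordinary network may use the order to make an arbitrary choice, such as which of two equally useful children to remember, provided that the choice hardly affects the answer. A symmetric network cannot do so. Hence the following question. If an ordinary network with $n$ state units approximates an order independent function for every ordering, how many state units are needed once the weights are shared?

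The cost of invariance has been studied from several other sides. Lower bounds on the latent dimension are known for sum and Janossy pooling [3]–[5], but they rely on the form of the pooling. Encoding $N$ points of $\mathbb R^m$ continuously and without loss takes $mN$ coordinates (see [6]), but this is equally true for encoders that see the order. Particular invariant architectures have been separated from other models in terms of neurons or parameters [7], [8]. Continuous canonical orderings do not exist in dimension two or more, and averaging schemes that enforce exact invariance cannot be too small [9], [10]. These last results concern procedures for symmetrizing a model, rather than the best invariant model for a given target. In a discrete setting, Feldman *et al.* [11] showed that symmetric streaming computations can be distributed, and that this fails for promise problems. To our knowledge, no earlier result separates the state dimension of arbitrary continuous symmetric networks from that of ordinary ones.

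In this paper, we show that the answer is $n$, about $2n$, or unbounded, according to what is required. The main results are the two unbounded cases. In both, an ordinary network remembers a single leaf, while a symmetric one needs, up to a constant factor, as many coordinates as all the leaves together. The proofs use a parity argument on the automorphism group of the binary tree, known from equipartition problems [12], [13], and the device of equalizing distances to a skeleton [14], [15]. A geometric relative of our main example is [16, Example 11], where grid skeleta yield a manifold with much larger Urysohn width than its universal cover.

Section II fixes the notation and Section III describes the models. Section IV states and discusses the results, and Section V concludes. All proofs are given in the Appendix.

## II. Notation

The maximal outdegree $o\ge2$ is fixed, and labels belong to $L=[0,1]^m$. A recursive network gives the same output on a directed acyclic graph and on the tree obtained by unfolding it [2], so we work with trees. In a *positional tree*, the children of each node occupy distinct positions in $\{1,\dots,o\}$. The set $\mathcal T$ of finite labeled positional trees is a countable disjoint union of cubes, one for each shape. A single node has height zero.

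A *reordering* of a tree changes only the positions of the children. Let $T\subseteq\mathcal T$ be closed under reordering. A function $t:T\to\mathbb R$ is *order independent* if it is unchanged by reorderings.

## III. Recursive Networks and Recursive Systems

A *system of dimension* $n$ consists of continuous functions $f:\mathbb R^{no+m}\to\mathbb R^n$ and $g:\mathbb R^n\to\mathbb R$, and a vector $X_{\rm null}\in\mathbb R^n$. The state at a node $v$ with label $U_v$ is

$$X_v=f(X_{v_1},\dots,X_{v_o},U_v),$$

where $X_{\rm null}$ fills the empty positions. The output is $g(X_{\rm root})$. The system is *symmetric* if

$$f(X_1,\dots,X_o,U)=f(X_{\pi(1)},\dots,X_{\pi(o)},U)\tag{1}$$

for all arguments and all permutations $\pi$. It is *regular* if $f$ and $g$ are Lipschitz and the states of all trees form a bounded set. Its *error* on $T$ is the supremum over $T$ of the distance between its output and the target $t$. Thus every ordering counts in the error.

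In an ordinary network $\mathcal N$, both $f$ and $g$ are three-layered perceptrons with logistic hidden units and linear outputs. Such a network is a regular system. In a network with shared weights $\mathcal{SN}$, the transition function is the sum of a perceptron over the $o!$ permutations of the children [2]. Such a network is a symmetric system.

Perceptrons approximate any continuous function uniformly on a compact set [17]. By [2, Theorem 2], their shared versions do the same for continuous functions satisfying (1) on a permutation invariant compact set. This has the following consequence.

*Lemma 1:* Given a system of dimension $n$, a height $H$, and $\delta>0$, there is a network $\mathcal N$ with $n$ state units whose output is within $\delta$ of that of the system on all trees of height at most $H$. If the system is symmetric, a network $\mathcal{SN}$ can be used.

Therefore, on trees of bounded height, it is enough to compare systems. We will often define a continuous symmetric $f$ only on a closed permutation invariant set. It can then be extended by Tietze's theorem and averaged over the permutations. We call the result a *symmetric extension*.

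## IV. The State Dimension Under Weight Sharing

### A. Remembering One Leaf

*Example 1:* Suppose that a node has two leaves as children, and that the label of either one is enough for the rest of the computation. An ordinary system keeps the first. If the labels are scalars, a symmetric system can keep the smaller. In the plane there is no continuous symmetric choice, because a half turn about the midpoint exchanges the two labels. A symmetric system can still keep both, as the complex numbers $x_1+x_2$ and $x_1x_2$, but this doubles the dimension. The issue is whether some better code avoids repeating the doubling at every level.

Let $h\ge1$ and $N=2^h$. For $x=(x_1,\dots,x_N)\in L^N$, write $G(x;U_1,\dots,U_l)$ for any tree of the following form. Its lower part is a complete binary tree of height $h$ with leaf labels $x_1,\dots,x_N$. Above this there is a chain of nodes labeled $U_1,\dots,U_l$, from bottom to top. The remaining labels and all positions are arbitrary.

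Let $W$ be the automorphism group of the binary tree. It has order $2^{N-1}$ and acts on $L^N$ by permuting the leaves. Given a symmetric system, let $s(x)\in\mathbb R^n$ be the state at the top of the binary tree when its inner labels are zero. By (1),

$$s\text{ is continuous and }s(\gamma x)=s(x)\text{ for all }\gamma\in W.\tag{2}$$

Our exponential lower bounds use nothing else about $s$.

For fixed $h$, one state coordinate $c$, the *counter*, can recognize the trees $G(x;U)$. Put $c=0$ for the null state, $c=l+1$ for a complete binary tree of height $l\le h$, $c=h+2$ for a tree $G(x;U)$, and $c=h+3$ otherwise. The counter of a node is determined by those of its children.

The other coordinates may follow a separate Lipschitz rule, on a compact set, for each combination of the children's counters. These finitely many sets are disjoint, so the rules have a common Lipschitz extension. Whenever we use the counter, unspecified coordinates are zero, and the output is zero unless $c=h+2$.

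### B. Theoretical Results

Approximation in probability, which is the notion adopted in [2, Theorem 3], does not reveal any cost.

*Theorem 1:* Let $t:T\to\mathbb R$ be order independent, and let a system of dimension $n$ have error at most $\varepsilon$ on $T$. For every Borel probability measure $P$ on $\mathcal T$ and every $\delta>0$, there are a compact set $C$ with $P(C)\ge1-\delta$ and a symmetric system of dimension $n$ with error at most $\varepsilon$ on $T\cap C$.

If no tree may be neglected, the cost is still moderate for a system whose output never depends on the order.

*Theorem 2:* If the output of a regular system of dimension $n$ is order independent on $\mathcal T$, then a symmetric system of dimension $2n+1$ has the same output on $\mathcal T$. For $n=2^j+2$, $j\ge1$, and $m=n-1$, dimension at least $2n-4$ can be necessary.

A trained network will at best be nearly order independent, so one would like a version of Theorem 2 that tolerates a small error. Our main result is that no such version exists. Note that the constant $1/2$ approximates every function with values in $[0,1]$ within $1/2$.

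*Theorem 3:* Let $m\ge3$, $k=\lfloor(m-1)/2\rfloor$, $h\ge1$, and $0<\varepsilon<1/2$. There is an order independent function $t:\mathcal T\to[0,1]$, Lipschitz in the labels, with the following properties.

1) A regular system of dimension $m+2$ has error at most $\varepsilon$ on $\mathcal T$.
2) Every symmetric system of dimension less than $k2^h$ errs by at least $1/2$ on some tree of height $h+1$.
3) A symmetric system of dimension $2m2^h+3$ computes $t$ exactly.

Thus the symmetric dimension is $\Theta(m2^h)$ for every error below $1/2$. Taking $m=3$, replacing $\varepsilon$ by $\varepsilon/2$, and applying Lemma 1 gives a statement about the networks themselves.

*Corollary 1:* For all $H>h\ge1$ and $0<\varepsilon<1/2$, there is a network $\mathcal N$ with five state units whose output changes by at most $2\varepsilon$ under any reordering of any tree of height at most $H$. Every network $\mathcal{SN}$ with fewer than $2^h$ state units differs from it by at least $1/2-\varepsilon$ on one of these trees.

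Theorem 2 also fails if order independence is exact but holds only on the domain of the problem. In this case a single ordinary system serves for all heights. Let $T_h$ consist of the trees

$$G(x;y_1,\dots,y_N,\underbrace{U^*,\dots,U^*}_{2h+2}),\qquad x_i,y_j\in[0,\tfrac12]^m,\quad U^*=(1,\dots,1),$$

that satisfy one of two conditions. Either the sets $\{x_i\}$ and $\{y_j\}$ are equal, and then $t=0$, or $\|x_i-y_j\|_1\ge 1/(4N^2)$ for all $i,j$, and then $t=1$.

*Theorem 4:* Let $m\ge2$.

1) One piecewise linear system of dimension $m+1$ computes $t$ exactly on $\bigcup_{h\ge1}T_h$.
2) Every symmetric system of dimension less than $m2^h$ errs by at least $1/2$ on some tree of $T_h$.
3) For $m=2$, a symmetric system of dimension $m2^h+1$ computes $t$ exactly on $T_h$.

Continuous piecewise linear maps are finite multilayer networks of rectifier units [18]. Hence a fixed ordinary network solves this problem on all the sets $T_h$, and no symmetric system of any dimension does. For planar labels, the theorem determines the symmetric dimension on $T_h$ to within one.

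### C. Some Remarks

The lower bounds in Theorems 3 and 4 depend only on (2). They therefore hold for transition networks of any depth and with any continuous activation, for weights that change with the level, and for models such as the child-sum Tree-LSTM [19]. They also hold for any continuous permutation invariant encoder of the $N$ leaves, provided that the rest of the input is read afterward.

The bounds constrain the hidden layer as well. If $\mathcal{SN}$ is built from a perceptron with $q$ hidden units, then $s$ takes values in an affine space of dimension at most $q$. In Theorem 4, this forces $q\ge m2^h$.

In [2], weight sharing is preferred to sorting the children because sorting is sensitive to noise. Our results give the price of this preference. Sorting the states of the children before applying $f$ yields a symmetric transition function with the same dimension and no larger error. That function is in general discontinuous, and restoring continuity can raise the dimension from five to $2^h$.

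Finally, real labels are essential. With finitely many labels and bounded height there are finitely many trees, and Theorem 1 shows that there is no cost. Moreover, Theorem 3 concerns the state dimension only: the Lipschitz constant of its target and the hidden layer of the ordinary network depend on $h$ and $\varepsilon$. In Theorem 4 the whole ordinary network is fixed, and the gap between the two classes is inverse polynomial in the size of the tree.

## V. Conclusion

We have compared networks that ignore the order of the children with networks that may use it but must answer correctly for every order. The two need the same state dimension for approximation in probability, and differ by a factor of about two at most when order independence is exact on all trees. An arbitrarily small tolerance, or a restriction of the domain, can make the ratio proportional to the number of leaves.

It remains open whether the ordinary network of Theorem 3 can have total size polynomial in $2^h$, and what the best constant in that theorem is.

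## Appendix

### A. Proof of Lemma 1

The states of trees of height at most $H$, together with $X_{\rm null}$, form a compact set. Let $K$ be a cube containing its unit neighborhood. Approximate $f$ on $K^o\times L$ and $g$ on $K$ within $\eta$, using shared weights if $f$ is symmetric. By uniform continuity and induction on the height, the new states stay in $K$ for small $\eta$ and converge uniformly to the old ones as $\eta\to0$. The outputs converge as well. □

### B. Proof of Theorem 1

As in the proof of [2, Theorem 3], let $f^\sharp$ sort its $o$ state arguments lexicographically and then apply $f$. This function is Borel and satisfies (1). By induction, the state it assigns to a tree is the state that $f$ assigns to some reordering of that tree. Hence the error of $f^\sharp$, with the same $g$, is at most $\varepsilon$ on $T$.

By Lusin's theorem, there is a compact set $C$ with $P(C)\ge1-\delta$, containing finitely many shapes, on which the $f^\sharp$-state of every node is continuous in the labels. The pairs (argument, value) of $f^\sharp$ that occur at nodes of trees in $C$ form a compact set. This set stays compact when all permutations of the state arguments are added.

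A function with compact graph is continuous. So $f^\sharp$ is continuous on a compact permutation invariant set containing all arguments that occur in $C$. A symmetric extension of this restriction produces the same states on $C$. □

### C. Proof of Theorem 2

We combine the Nerode equivalence of automata theory with a random projection in the manner of [20].

Let $K$ be the closure of the set formed by $X_{\rm null}$ and the states of all trees. It is compact, and $f(K^o\times L)\subseteq K$. A *test* is a function on $K$ obtained by applying $g$ after finitely many, possibly zero, maps of the form

$$X\mapsto f(Z_1,\dots,Z_{i-1},X,Z_{i+1},\dots,Z_o,U),\qquad Z_j\in K,\ U\in L.$$

Write $X\sim X'$ if all tests agree at $X$ and $X'$. Replacing one argument at a time shows that $f$ sends equivalent states to equivalent states. Moreover,

$$f(X_1,\dots,X_o,U)\sim f(X_{\pi(1)},\dots,X_{\pi(o)},U).\tag{3}$$

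Indeed, suppose that the $X_j$, and all the $Z_j$ in a test, are null or are states of trees. Then the two test values are the outputs on two orderings of one tree, so they agree. The general case follows by continuity.

Since $C(K)$ is separable, a countable family of tests $\tau_1,\tau_2,\dots$ determines $\sim$. Rescale $\tau_j$ so that its supremum norm and Lipschitz constant are at most $2^{-j}$. Put $\psi=\sum_j\xi_j\tau_j$, where the $\xi_j$ are independent and uniform in $[-1,1]^{2n+1}$. The Lipschitz constant of $\psi$ is bounded independently of the $\xi_j$.

Fix $j$ and $\eta>0$, and let $A$ be the set of pairs in $K^2$ with $|\tau_j(X)-\tau_j(X')|\ge\eta$. Cover $A$ by $O(\rho^{-2n})$ balls of radius $\rho$ centered in $A$. If $\psi(X)=\psi(X')$ for a pair in one ball, then $\|\psi(X)-\psi(X')\|=O(\rho)$ at its center. Given the other coefficients, this confines $\xi_j$ to a ball of radius $O(\rho/\eta)$, an event of probability $O(\rho^{2n+1})$. Letting $\rho\to0$ shows that, almost surely, $\psi$ separates every pair in $A$. Taking all $j$ and all rational $\eta$, we obtain a $\psi$ such that

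$$\psi(X)=\psi(X')\iff X\sim X'.$$

Define $X'_{\rm null}=\psi(X_{\rm null})$, $g'(\psi(X))=g(X)$, and

$$f'(\psi(X_1),\dots,\psi(X_o),U)=\psi(f(X_1,\dots,X_o,U)).$$

These functions are well defined. They are continuous, because a continuous surjection between compact Hausdorff spaces is a quotient map. By (3), $f'$ is symmetric. Take a symmetric extension of $f'$ and any continuous extension of $g'$. By induction, the new state at $v$ is $\psi(X_v)$, so the outputs coincide.

For the lower bound, let $h=1$ and let $u_0$ be the center of $L$. Consider the order independent function equal to $\langle x_1-x_2,U-u_0\rangle^2$ on the trees $G(x;U)$ and to zero elsewhere. A regular system of dimension $n=m+1$ computes it. Besides the counter, it stores the label at a leaf, the difference of the two labels at their parent, and the result at the root.

Suppose that a symmetric system of dimension $n'$ computes the same function. On the sphere $\|a\|_2=1/2$, the map $a\mapsto s(u_0+a,u_0-a)$ is even. If it agrees at $a$ and $a'$, then $\langle a,u\rangle^2=\langle a',u\rangle^2$ for all $u$ near zero, so $a'=\pm a$. It therefore embeds $\mathbb{RP}^{m-1}$ in $\mathbb R^{n'}$. For $j\ge1$, the space $\mathbb{RP}^{2^j}$ has no topological embedding in dimension less than $2^{j+1}$ [21, Ch. III]. Since $m-1=2^j$, we get $n'\ge2n-4$. □

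### D. A Lemma of Borsuk–Ulam Type

Let $E$ be the set of assignments $\omega$ of a unit vector $\omega_u\in\mathbb R^2$ to each nonroot node $u$ of the binary tree, such that siblings receive opposite vectors. It is a torus of dimension $N-1$, on which $W$ acts by $(\gamma\omega)_{\gamma u}=\omega_u$. The action is free, since a nontrivial automorphism sends a moved node of least depth to its sibling.

Let $u(i,l)$ be the node at depth $l$ on the path from the root to leaf $i$, and put

$$c_i(\omega)=\sum_{l=1}^h4^{-l}\omega_{u(i,l)}.$$

The map $\omega\mapsto(c_i(\omega))_i$ is $W$-equivariant. If the paths to $i$ and $j$ first differ at depth $l$, then $\|c_i-c_j\|_2\ge(2-\frac23)4^{-l}$. Hence

$$\|c_i\|_2<\tfrac13,\qquad\|c_i-c_j\|_2>4^{-h}\quad(i\ne j).\tag{4}$$

The next lemma is a variant of those in [12], [13], and is proved by the same parity method.

*Lemma 2:* Let $W$ act orthogonally on $\mathbb R^d$, $d\ge2$, and let $S$ be the unit sphere. Let $\alpha:E\times S\to\mathbb R^N$ and $\beta:E\times S\to\mathbb R^{d-1}$ be continuous, with

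$$\alpha(\gamma\omega,\pm\gamma v)=\gamma\alpha(\omega,v),\qquad\beta(\gamma\omega,\pm\gamma v)=\pm\beta(\omega,v)$$

for all $\gamma\in W$. Then at some point $\alpha_1=\dots=\alpha_N$ and $\beta=0$.

*Proof:* The group $W\times\{\pm1\}$ acts freely on $E\times S$. If $\alpha$ is taken modulo constant vectors, the pairs $(\alpha,\beta)$ are sections of a vector bundle of rank $N+d-2$ over the quotient, which is a closed manifold of the same dimension. The mod 2 intersection number with the zero section is the same for all sections [22, Ch. 5]. So it suffices to find one smooth section with exactly one zero, that zero being nondegenerate.

Let $\alpha^0_i(\omega)$ be the first coordinate of $c_i(\omega)$. It is linear in the $N-1$ numbers $\xi_u$, the first coordinates of the $\omega_u$, taken for one node in each pair of siblings. If $u$ has depth $l$, the mean of $\alpha^0$ over the leaves below $u$, minus its mean over the leaves below the sibling, is $2\cdot4^{-l}\xi_u$. Hence the map from $\xi$ to $\alpha^0$ modulo constants is a linear isomorphism.

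It follows that $\alpha^0$ is constant exactly when every $\omega_u$ is $(0,\pm1)$. These $2^{N-1}$ points form one orbit $W\omega^0$, and the $\xi_u$ are local coordinates at each of them.

Choose a linear surjection $Q:\mathbb R^d\to\mathbb R^{d-1}$, and a smooth function $\theta$ on $E$ equal to one near $\omega^0$ and to zero near the rest of its orbit. The map

$$\beta^0(\omega,v)=\sum_{\gamma\in W}\theta(\gamma\omega)\,Q(\gamma v)$$

has the required symmetry and equals $Qv$ for $\omega$ near $\omega^0$. On $S$, the map $Q$ has two zeros, which are antipodal and nondegenerate. Thus $(\alpha^0,\beta^0)$ has exactly one zero on the quotient, and it is nondegenerate. □

### E. Proof of Theorem 3

The labels will be used as codes for points of a grid in a cube of high dimension. The target is the distance from a query point to the leaves, damped when the leaves are spread out. In this proof, $\|\cdot\|$ is the maximum norm.

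1) *The target.* Put $D=kN$ and $\Lambda=2\ln(2h)/\varepsilon$, and fix an integer $M\ge2e^\Lambda/\varepsilon$. Let $Y$ be the set of points of $[-M,M]^D$ with at most $k$ noninteger coordinates. It is a compact polyhedron of dimension $k$. Since $m\ge2k+1$, general position gives a piecewise linear embedding $\iota:Y\to L$. Extend $\iota$ continuously to a map $[-M,M]^D\to L$, and extend its inverse on $\iota(Y)$ to a Lipschitz map $\lambda:L\to[-M,M]^D$. Thus $\lambda(\iota(p))=p$ for $p\in Y$.

Let $\chi(r)$ be $1$ for $r\le2$, $0$ for $r\ge2e^\Lambda$, and $1-\ln(r/2)/\Lambda$ in between. With $\Delta=\max_{i,j}\|\lambda(x_i)-\lambda(x_j)\|$, define

$$t(G(x;U))=\chi(\Delta)\,\min_i\frac{\|\lambda(x_i)-\lambda(U)\|}{2M},$$

and let $t=0$ on all other trees. This function is order independent, is Lipschitz in the labels, and takes values in $[0,1]$.

2) *The upper bounds.* Use the state $(z,r,c)\in\mathbb R^{m+2}$, where $c$ is the counter. At a leaf, $z$ is the label and $r=0$. At an inner node of the binary tree, with children $(z_1,r_1)$ and $(z_2,r_2)$ in order of position, put

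$$z=z_1,\qquad r=\max(r_1,r_2)+\|\lambda(z_1)-\lambda(z_2)\|.$$

By induction, $z$ is the label of a leaf below the node, and $\|\lambda(x_i)-\lambda(z)\|\le r$ for every such leaf $i$. Also $r\le l\Delta$ at height $l$. At the top of the binary tree we therefore have $\Delta/2\le r\le h\Delta$.

The root stores and outputs $\chi(r)\|\lambda(z)-\lambda(U)\|/(2M)$. Its error is at most

$$|\chi(r)-\chi(\Delta)|+\frac{\chi(\Delta)\Delta}{2M}\le\frac{\ln(2h)}{\Lambda}+\frac{e^\Lambda}{M}\le\varepsilon.$$

This proves part 1. A regular system of dimension $mN+1$ computes $t$ exactly, by storing the counter and the list of all leaf labels. Theorem 2 then gives part 3.

3) *Shifts in general position.* Let $B$ be the set of real $N\times D$ matrices $a$ with the following property: for some $b\in\mathbb R^D$, every row $i$ has at least $k+1$ indices $j$ with $|a_{ij}|=|b_j|$.

Fix $k+1$ positions in each row and a sign for each position. The matrices with $a_{ij}=\pm b_j$ at these positions, for some $b$, form a linear subspace of codimension at least $(k+1)N-D=N$. The set $B$ is the union of these finitely many subspaces. By general position, its complement is $(N-2)$-connected. It is also invariant under the action of $W$ on the rows.

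Since $E$ is a free $W$-complex of dimension $N-1$, extension cell by cell gives a continuous equivariant map $\omega\mapsto a(\omega)$ from $E$ to the complement of $B$ [23, Sec. 6.2]. As $B$ is a closed cone and $E$ is compact, we may rescale so that $|a_{ij}(\omega)|\le1/8$, and choose $0<\eta\le1/8$ such that every $a(\omega)$ has distance at least $\eta$ from $B$.

4) *Rounding to the grid.* Define $R:\mathbb R\to\mathbb R$ to be the nearest integer at points whose distance from $\mathbb Z+\frac12$ is at least $\eta$, and interpolate linearly on the remaining intervals. Then $R$ is continuous and nondecreasing, and $|R(u)-u|\le1/2$.

Let $S$ be the unit sphere of $\mathbb R^D$, with the trivial action of $W$. For $v\in S$ put $q=Mv/\|v\|$, and define $N$ points of $[-M,M]^D$ by

$$p_i(\omega,v)=\big(R(q_j+a_{ij}(\omega))\big)_{j=1}^D.$$

Each of them is within $1$ of $q$. In a coordinate with $|q_j|=M$, each of them equals $q_j$. Hence, for all $i$ and $i'$,

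$$\|p_i(\omega,v)-p_{i'}(\omega,v)\|\le2,\qquad\|p_i(\omega,v)-p_{i'}(\omega,-v)\|=2M.\tag{5}$$

We claim that *for every $(\omega,v)$ there is an $i$ such that both $p_i(\omega,v)$ and $p_i(\omega,-v)$ lie in $Y$.*

Let $b_j$ be the distance from $q_j$ to $\mathbb Z+\frac12$, which is also the distance from $-q_j$ to this set. Suppose that $R(\pm q_j+a_{ij})$ is not an integer for one of the signs. Then $\pm q_j+a_{ij}$ is at distance less than $\eta$ from a half-integer. That half-integer is within $1/4$ of $\pm q_j$, so it is the nearest one. It follows that

$$\big||a_{ij}|-b_j\big|<\eta.\tag{6}$$

If (6) held for $k+1$ indices in every row, changing those entries by less than $\eta$ would give a matrix of $B$, contrary to the choice of $\eta$. So in some row it holds for at most $k$ indices, which proves the claim.

5) *The lower bound.* Consider a symmetric system of dimension less than $D$. Put $x^\pm=(\iota(p_i(\omega,\pm v)))_i\in L^N$ and

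$$\alpha_i=\operatorname{dist}(p_i(\omega,v),Y)+\operatorname{dist}(p_i(\omega,-v),Y),\qquad\beta=s(x^+)-s(x^-),$$

padding $\beta$ with zeros to $D-1$ components. By (2) and the equivariance of $a$, Lemma 2 applies. It gives a point where $s(x^+)=s(x^-)$ and all the $\alpha_i$ are equal. By the claim, one of the $\alpha_i$ is zero, so all are. Thus every $p_i(\omega,\pm v)$ lies in $Y$, and $\lambda(x_i^\pm)=p_i(\omega,\pm v)$.

Take $U=x_1^+$ and inner labels zero. The system has the same output on $G(x^+;U)$ and $G(x^-;U)$. The target is $0$ on the first tree and, by (5), it is $1$ on the second. This proves part 2. □

### F. Proof of Theorem 4

1) *The ordinary system.* Use the state $(z,1+d)$, with $z\in L$ and $d\in[0,1]$. The null state is zero and the output is $d$. At a leaf, $z$ is the label and $d=1$. At a node with several children, $z$ is copied from the first child and $d=1$. At a node with label $U$ and a single child $(z,1+d')$, keep $z$ and put

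$$d=\min\{1,\ \|z-U\|_1,\ 2d',\ d'+\max(0,2U^{(1)}-1)\},\tag{7}$$

where $U^{(1)}$ is the first coordinate of $U$. These rules are piecewise linear on $2^o$ disjoint compact polyhedra, one for each set of occupied positions. They therefore extend to a piecewise linear $f$, which does not depend on $h$.

On a tree of $T_h$, the value of $z$ in the chain is one of the $x_i$. For $U=y_j$, rule (7) reads $d=\min(d',\|z-y_j\|_1)$. After $y_N$, we have $d=0$ if $t=0$, and $d\ge4^{-h-1}$ if $t=1$. For $U=U^*$, we have $\|z-U^*\|_1\ge1$, and the rule reads $d=\min(1,2d')$. After $2h+2$ such steps, $d=t$.

2) *The lower bound.* Consider a symmetric system of dimension less than $mN$. Let $W$ permute the factors of $(\mathbb R^m)^N$, and let $S$ be the unit sphere of this space. Regard $c_i(\omega)$ as a vector of $\mathbb R^m$, put $\rho=4^{-h-1}=1/(4N^2)$, and define

$$x_i^\pm=(\tfrac14,\dots,\tfrac14)+\tfrac12\big(c_i(\omega)\pm\rho\sqrt N\,v_i\big).$$

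By (4) and $\rho\sqrt N<1/6$, these points lie in $[0,\frac12]^m$. Apply Lemma 2 to $\alpha_i=\|v_i\|_2$ and $\beta=s(x^+)-s(x^-)$, padded with zeros. We obtain a point where $s(x^+)=s(x^-)$ and $\|v_i\|_2=N^{-1/2}$ for every $i$.

At this point $\|x_i^+-x_i^-\|_2=\rho$. For $i\ne j$, (4) gives

$$\|x_i^+-x_j^-\|_2\ge\tfrac12(4\rho-2\rho)=\rho.$$

The same lower bounds hold in the norm $\|\cdot\|_1$. Take $y=x^+$ and inner labels zero. The trees with leaves $x^+$ and $x^-$ both belong to $T_h$. They have targets $0$ and $1$, and they receive the same output.

3) *The symmetric system.* For $m=2$, regard labels as complex numbers and replace $z$ by a vector $w\in\mathbb C^N$. A leaf with label $U$ has $w=(U,U^2,\dots,U^N)$, and every other node adds the vectors of its children.

By Newton's identities, each $w\in\mathbb C^N$ lists the first $N$ power sums of a unique multiset of $N$ complex numbers, and this multiset depends continuously on $w$. In (7), replace $\|z-U\|_1$ by the $\|\cdot\|_1$-distance from $U$ to the multiset. The resulting rules are continuous and symmetric, so they have a symmetric extension, of dimension $2N+1$. In the chain the multiset is $\{x_1,\dots,x_N\}$, and the argument of step 1 gives output $t$. □
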